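# Rebels without a name: What norms can express on anonymous game structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A norm can treat agents differently even when the underlying game cannot tell them apart. We determine how much of the expressive power lost to anonymity is recovered in this way. A finite game with a norm can be replaced by an anonymous game with a norm, preserving the powers of every coalition under every set of complying agents, if and only if the agents who do not comply are interchangeable. We also find the cost of the replacement. With $r$ roles and $m\ge 7$ outcomes, exactly $(r+1)\binom{m}{\lfloor m/2\rfloor}$ actions are needed in the worst case over all numbers of agents. Finally, we obtain a sound and complete axiomatization of the logic NCHATL for each finite set of agents, with no bound imposed on the number of actions.

## 1 Introduction

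Alternating-time Temporal Logic (ATL) [2] describes what coalitions of agents can enforce. Its models can be exponentially large in the number of agents. One remedy is *anonymity*, which lets transitions depend only on how many agents choose each action. Pedersen, Dyrkolbotn and Kaźmierczak [11] proposed to reintroduce differences between agents through *norms*, which may forbid different actions to different agents. Their logic NCHATL can vary the set of agents who comply. They showed that model checking remains polynomial in the number of agents when the number of actions is fixed, and gave an example where such norms add expressive power.

In this paper we ask *how much* is recovered, and at what cost in actions. If everybody complies, the first question is easy: give each agent a signed copy of her actions, and forbid her all others. The difficulty lies with the agents who do not comply, whom we call *rebels*. A rebel can forge a signature, and an anonymous game cannot tell the forgery from the original. Moreover, a single game must give the right powers for all sets of rebels at once.

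We show that anonymity leaves exactly one trace: the power of a coalition depends on how many rebels it contains, but not on which (Theorem 1). We then determine the worst-case number of actions, exactly for seven or more outcomes and up to an additive term otherwise (Theorem 2). Among classes of structures with bounded branching, this identifies those that have equivalents with a bounded number of actions, as required in [11] (Corollary 1). Lastly, we axiomatize NCHATL (Theorem 3).

The closest earlier result is due to Pedersen and Dyrkolbotn [10], who axiomatized ATL on anonymous structures without norms by adding a homogeneity axiom. Compliance operators were studied on Kripke structures by Ågotnes, van der Hoek and Wooldridge [1]. The powers arising from a single game, without anonymity or norms, were characterized by Moulin [8], Peleg [12] and Pauly [9]; see also [6], and [4] for recent generalizations. Boros et al. [3] reduced the number of actions in that setting to linear in the size of the given effectivity function. From this tradition we borrow the outline of our game: agents announce demands, the justified demands are intersected, and a modular sum selects an outcome. What we add is the treatment of forgery, simultaneously for all sets of rebels, and the exact count of actions.

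The paper is organized as follows. Section 2 gives the formal background. In Section 3 we present an example, and then prove the characterization, the bounds on actions, and completeness. Section 4 concludes.

## 2 Formal Background

Let $N=[n]=\{1,\dots,n\}$ be the set of agents. All sets of states, outcomes and actions are finite and non-empty. The language of NCHATL [11] is

$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle C\rangle\!\rangle\bigcirc\varphi\mid\langle\!\langle C\rangle\!\rangle\Box\varphi\mid\langle\!\langle C\rangle\!\rangle\varphi\,\mathcal U\varphi\mid\langle C\rangle\varphi ,$$

where $C\subseteq N$. The last operator makes $C$ the set of complying agents.

### 2.1 Anonymity and normative systems

**Definition 1.** A *normative game* with outcome set $W$ consists of an action set $\Sigma_a$ and a non-empty set $L_a\subseteq\Sigma_a$ of *legal* actions for each agent $a$, together with a map $\delta:\prod_a\Sigma_a\to W$. It is *anonymous* if all $\Sigma_a$ are the same set $\Sigma$ and $\delta$ is invariant under permutations of its arguments. Its number of actions is then $|\Sigma|$.

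The sets $L_a$ may differ even in an anonymous game. A *move* of a coalition $C$ assigns an action to each member. It is *$A$-compliant* if every $a\in A\cap C$ receives an action in $L_a$.

**Definition 2.** A *table* on $W$ assigns a family $E_A(C)$ of subsets of $W$ to each pair $A,C\subseteq N$. In the table of a normative game, $X\in E_A(C)$ iff $C$ has an $A$-compliant move which, combined with any $A$-compliant move of $N\setminus C$, gives an outcome in $X$. We then say that $C$ *forces* $X$ under $A$.

A *structure* $S$ consists of a set $Q$ of states, a valuation, and a normative game at each state whose outcomes are the successors of that state. It is anonymous if all its games are. Anonymous structures are the normative 1RCGSs of [11].

Formulas are evaluated at a state $q$ and a compliance set $A$. We have $S,A,q\models\langle B\rangle\varphi$ iff $S,B,q\models\varphi$. The formula $\langle\!\langle C\rangle\!\rangle\bigcirc\varphi$ holds iff $C$ forces under $A$ the set of successors satisfying $\varphi$ under $A$. As usual, $\langle\!\langle C\rangle\!\rangle\Box\varphi$ is the greatest fixed point of $\theta\mapsto\varphi\wedge\langle\!\langle C\rangle\!\rangle\bigcirc\theta$, and $\langle\!\langle C\rangle\!\rangle\varphi\,\mathcal U\psi$ is the least fixed point of $\theta\mapsto\psi\vee(\varphi\wedge\langle\!\langle C\rangle\!\rangle\bigcirc\theta)$.

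Here we follow the procedure `enforce` of [11], which combines a compliant profile of a coalition with one of its complement. Equation (1) of that paper instead compares profiles coordinatewise, and if read literally it can admit illegal replies.

Two structures are *equivalent* if they have the same states, valuation, successors and tables. Equivalent structures satisfy the same formulas.

### 2.2 Roles

In [13], roles are part of the description of a game. We read them off its table.

**Definition 3.** A *role partition* for a table $E$ is a partition $N_1,\dots,N_r$ of $N$ such that $E_{\pi A}(\pi C)=E_A(C)$ for all $A,C$ and all permutations $\pi$ preserving each $N_i$. The table *has at most $r$ roles* if it has a role partition with at most $r$ blocks.

The singletons always form a role partition. In an anonymous game, so do the classes of agents with equal legal sets.

## 3 What norms can express on anonymous game structures

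We consider the following conditions on a table. The first four say that each $E_A$ is playable in the sense of [9].

- **(P1)** $W\in E_A(C)$ and $\emptyset\notin E_A(C)$.
- **(P2)** If $X\in E_A(C)$ and $X\subseteq Y\subseteq W$, then $Y\in E_A(C)$.
- **(P3)** If $X\in E_A(C)$, $Y\in E_A(D)$ and $C\cap D=\emptyset$, then $X\cap Y\in E_A(C\cup D)$.
- **(P4)** If $W\setminus X\notin E_A(\emptyset)$, then $X\in E_A(N)$.
- **(M)** If $B\cap C\subseteq A$ and $A\setminus C\subseteq B$, then $E_A(C)\subseteq E_B(C)$.
- **(R)** If $C\cap A=D\cap A$ and $|C|=|D|$, then $E_A(C)=E_A(D)$.

Condition (M) says that a coalition loses nothing when its members are released from the norm, or when its opponents are bound by it. Condition (R) says that *rebels are interchangeable*. We call a table *admissible* if it satisfies all six conditions. By (P1) and (P3), $E_A(C)\subseteq E_A(D)$ whenever $C\subseteq D$.

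**Proposition 1.** *The table of any normative game satisfies (P1)–(P4) and (M). If the game is anonymous, it also satisfies (R).*

*Proof.* Conditions (P1)–(P4) are the usual properties of the game in which the members of $A$ are restricted to their legal actions. Under the hypothesis of (M), an $A$-compliant move of $C$ is $B$-compliant, and a $B$-compliant reply is $A$-compliant. For (R), transport moves along a permutation that fixes $A$ pointwise and maps $C$ to $D$. ∎

### 3.1 Example

Three agents choose bits $x_1,x_2,x_3$. The outcome is $x_1$ if $x_3=0$, and $x_2$ otherwise. The norm requires $x_3=0$. If nobody complies, any two agents can force either outcome, and no single agent can force either. If everybody complies, agent 1 is a dictator.

One anonymous game reproduces both situations: majority voting, with a norm requiring $x_2=0$ and $x_3=1$. Yet no anonymous game reproduces the whole table. When only agent 3 complies, the rebel 1 is a dictator and the rebel 2 is powerless, so (R) fails. The obstruction is thus visible only under partial compliance. We now show that failures of (R) are the only obstructions.

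### 3.2 Characterizing the tables of anonymous games

Fix an admissible table $E$ on $W=\mathbb Z_m$ and a role partition $N_1,\dots,N_r$. We first combine the symmetries of $E$ with (M).

**Lemma 1.** *Suppose that $|C|=|D|$ and that, for all $i\in[r]$,*

$$|B\cap D\cap N_i|\le|A\cap C\cap N_i|\quad\text{and}\quad|(B\setminus D)\cap N_i|\ge|(A\setminus C)\cap N_i| .$$

*Then $E_A(C)\subseteq E_B(D)$.*

*Proof.* Remove members of $C$ from $A$, and non-members of $D$ from $B$, until all the inequalities are equalities. Call the resulting sets $A'$ and $B'$. Some role-preserving permutation $\pi$ maps $A'\cap C$ onto $B'\cap D$ and $A'\setminus C$ onto $B'\setminus D$. Then $\pi A'=B'$ and $\pi C\cap B'=D\cap B'$. Using (M), Definition 3, (R) and (M) in turn, we get

$$E_A(C)\subseteq E_{A'}(C)=E_{B'}(\pi C)=E_{B'}(D)\subseteq E_B(D).\qquad ∎$$

To save actions, we let an agent demand a whole chain of sets at once.

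**Definition 4.** A *menu* is a finite set $H$ of *entries*. Each entry $h$ has a *label* $\lambda(h)\in\mathbb Z_m$ and a possibly empty chain $\Gamma_h$ of non-empty subsets of $W$, ordered by inclusion. The entry *spares* $w\in W$ if $w$ belongs to every set in $\Gamma_h$. We require that:

1. every non-empty subset of $W$ lies in some $\Gamma_h$;
2. for all $w,j\in\mathbb Z_m$, some entry with label $j$ spares $w$.

Menus exist: take one chain for each non-empty set, and one empty chain for each label. Fix a menu $H$.

A *ballot* is a pair $(c,h)$ with $c\in\{0,\dots,r\}$ and $h\in H\cup\{*\}$. We call $c$ its *badge*. Ballots $(c,*)$ are *blank*; they are used in proofs but will not be actions. For $A\subseteq N$, let $b_A(a)=i$ if $a\in A\cap N_i$, and $b_A(a)=0$ if $a\notin A$.

**Definition 5.** A vector $\sigma$ of $n$ ballots *certifies* $X$ *through* $h\in H$ if $X\in\Gamma_h$ and there are $A,C$ with $X\in E_A(C)$ such that:

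- **(C1)** for each $c\in\{0,\dots,r\}$, at least $|\{a\in C:b_A(a)=c\}|$ ballots equal $(c,h)$;
- **(C2)** for each $i\in[r]$, at least $|A\cap N_i|$ ballots have badge $i$.

Let $Z(\sigma)$ be the intersection of all sets certified by $\sigma$, or $W$ if there are none.

Certification ignores who cast which ballot. In particular, different certificates may rest on incompatible assumptions about who complies. The next lemma shows that they can all be justified by one common assumption.

**Lemma 2.** *Let $B,D\subseteq N$. Suppose that in $\sigma$ each $a\in B$ uses badge $b_B(a)$, and each $a\notin D$ casts $(b_B(a),*)$. Then $Z(\sigma)\in E_B(D)$.*

*Proof.* Let $B^+$ be the set of agents who use the badge of their own role, so that $B\subseteq B^+$. We may permute the ballots of the agents outside $B$, replacing $D$ by its image. This preserves the hypotheses and $Z(\sigma)$, and by (R) it preserves $E_B(D)$. Choose such a permutation that maximizes $|B^+|$.

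Let $v_i$ be the number of ballots with badge $i\in[r]$. Then

$$|B^+\cap N_i|=\min(|N_i|,v_i).\tag{1}$$

Indeed, otherwise some agent in $N_i$ does not use badge $i$, while some agent outside $N_i$ does. Neither is in $B^+$, hence neither is in $B$, and swapping their ballots enlarges $B^+$.

Consider an entry $h$ through which some set is certified. As $\Gamma_h$ is a chain, there is a least such set $X_h$. Let $A,C$ witness its certification. By (C1), we can choose a set $D_h$ which consists, for each $c$, of exactly $|\{a\in C:b_A(a)=c\}|$ agents casting $(c,h)$. Then $|D_h|=|C|$.

Put $p_i=|A\cap C\cap N_i|$. Exactly $p_i$ members of $D_h$ use badge $i$, so $|B^+\cap D_h\cap N_i|\le p_i$. By (C2) and (1), $|B^+\cap N_i|\ge|A\cap N_i|$. Hence

$$|(B^+\setminus D_h)\cap N_i|\ge|A\cap N_i|-p_i=|(A\setminus C)\cap N_i| ,$$

and Lemma 1 gives $X_h\in E_{B^+}(D_h)$.

The sets $D_h$ are pairwise disjoint. They lie in $D$, since all other agents cast blanks. By (P1) and (P3), $Z(\sigma)=\bigcap_hX_h\in E_{B^+}(D)$. Finally, agents outside $B\cup D$ use badge 0, so $B^+\setminus D\subseteq B$. Thus (M) gives $E_{B^+}(D)\subseteq E_B(D)$. ∎

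We can now prove the characterization.

**Theorem 1.** *A table on a finite set is the table of an anonymous normative game iff it is admissible. Given a role partition with $r$ blocks and a menu $H$, the game can be chosen to have $(r+1)|H|$ actions, with equal legal sets within each block.*

*Proof.* Necessity is Proposition 1. For sufficiency, let $\Sigma=\{0,\dots,r\}\times H$, and let $L_a=\{i\}\times H$ for $a\in N_i$. By Lemma 2 with $B=\emptyset$ and $D=N$, and by (P1), the set $Z(\sigma)$ is non-empty for every $\sigma\in\Sigma^n$.

Let $y(\sigma)\in\mathbb Z_m$ be the sum of the labels of the entries in $\sigma$. Put $\delta(\sigma)=y(\sigma)$ if $y(\sigma)\in Z(\sigma)$. Otherwise, let $\delta(\sigma)$ be the first element of $Z(\sigma)$ in a fixed ordering of $W$. This game is anonymous. We show that its table $E'$ equals $E$.

*$E\subseteq E'$.* Let $X\in E_A(C)$, and choose $h$ with $X\in\Gamma_h$. Let each $a\in C$ play $(b_A(a),h)$. This move is $A$-compliant and ensures (C1). After any $A$-compliant reply, (C2) holds as well. So $X$ is certified, and the outcome lies in $X$.

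*$E'\subseteq E$.* Fix a $B$-compliant move by which $D$ forces $X$ under $B$.

Suppose first that $D=N$, and that $X\notin E_B(N)$. By (P4), $W\setminus X\in E_B(\emptyset)$. The move then certifies $W\setminus X$, with witnesses $B$ and $\emptyset$. Its outcome is therefore outside $X$, a contradiction.

Now suppose that $D\ne N$. Extend the move to a vector $\sigma^*$ by giving each $a\notin D$ the ballot $(b_B(a),*)$. By Lemma 2, $Z(\sigma^*)\in E_B(D)$, so by (P2) it suffices to show that $Z(\sigma^*)\subseteq X$.

Let $w\in Z(\sigma^*)$. Replace each $*$ by an entry that spares $w$, choosing the last one so that all the labels sum to $w$. This is possible by Definition 4. It gives a $B$-compliant vector $\sigma$ extending the move of $D$.

Suppose that $\sigma$ certifies $Y$ through $h$. If $h$ spares $w$, then $w\in Y$. If it does not, no agent outside $D$ uses $h$. The counts in (C1) and (C2) are then the same for $\sigma$ and $\sigma^*$, so $\sigma^*$ certifies $Y$, and again $w\in Y$. Thus $w\in Z(\sigma)$, which gives $\delta(\sigma)=w$. Since the move forces $X$, we have $w\in X$. ∎

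In particular, a structure is equivalent to an anonymous one iff all its tables satisfy (R). The theorem also separates norms by how finely they distinguish agents. An admissible table comes from an anonymous game with at most $r$ different legal sets iff it has at most $r$ roles. The case $r=1$ characterizes the *anonymous norms* mentioned in [11].

### 3.3 Counting actions

The compact representation of an anonymous game with $k$ actions has $\binom{n+k-1}{k-1}$ profiles, so the tractability result of [11] depends on $k$. Let $K(r,m)$ be the least $k$ such that every admissible table on $m$ outcomes with at most $r$ roles, for any number of agents, comes from an anonymous normative game with at most $k$ actions. Write $M=\binom m{\lfloor m/2\rfloor}$.

For an upper bound we need a small menu. It is classical that $M$ chains cover all subsets of $W$. The point of the next lemma is that the same chains can also serve to select the outcome.

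**Lemma 3.** *For $m\ge2$ there is a menu with $M+m$ entries. For $m\ge7$ there is one with $M$ entries.*

*Proof.* We use a standard consequence of Hall's theorem. If, for some $e\ge1$, all left vertices of a finite bipartite graph have degree at least $e$ and all right vertices have degree at most $e$, then some matching covers the left side.

Let $d=\lfloor m/2\rfloor$. For $1\le i<d$ we have $m-i\ge i+1$, so the $i$-sets can be matched to distinct supersets of size $i+1$. For $i>d$ we have $i\ge m-i+1$, so the $i$-sets can be matched to distinct subsets of size $i-1$. Any such matchings link the non-empty sets into $M$ disjoint chains, one through each $d$-set. Adding an empty chain for each label proves the first claim.

Let $m\ge7$, so that $d\ge3$. We choose the two lowest matchings more carefully. Match $\{x\}$ to $\{x,x+1\}$. Match the pairs to triples other than the $m$ triples $T_x=\{x,x+1,x+2\}$. This is possible because a pair lies in at most two of the $T_x$, hence in at least $m-4\ge3$ other triples, while a triple contains three pairs.

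The following sets are now the least elements of distinct chains. We label those chains as shown, and the remaining chains arbitrarily.

| Least element | Label |
|---|---|
| $\{x\}$ | $2x$ |
| $\{x,y\}$, where $y\ne x,x\pm1$ | $x+y$ |
| $T_x$ | $2x+1$ |

A chain spares every point of its least element. Given $w$ and $j$, put $y=j-w$. If $y=w$, use the chain of $\{w\}$. If $\{w,y\}=\{x,x+1\}$ for some $x$, use that of $T_x$. Otherwise use that of $\{w,y\}$. In each case the chain spares $w$ and has label $j$. ∎

One might hope to do much better. A large coalition could spell out its demand using few actions, or leave the demand to some members and the badges to others. The next lemma shows that in the worst case no such scheme saves even one action.

**Lemma 4.** *For all $r\ge1$ and $m\ge2$, we have $K(r,m)\ge(r+1)M$.*

*Proof.* Put

$$t=(r+1)M,\qquad u=rt2^t,\qquad T=rt+u,\qquad n=2T-1 .$$

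Divide the agents into blocks $N_1,\dots,N_r$, each of size at least $t2^t$. Let $\mathcal S$ be the family of $\lfloor m/2\rfloor$-subsets of $W=\mathbb Z_m$.

We define an anonymous game. Its actions are the pairs $(c,X)\in\{0,\dots,r\}\times\mathcal S$ and the numbers in $\mathbb Z_m$. The legal actions for $N_i$ are the pairs $(i,X)$. A set $X$ is *carried* if $(0,X)$ is played at least $u$ times and each $(i,X)$ with $i\in[r]$ is played at least $t$ times. As $2T>n$, at most one set is carried. The outcome is the sum of the numbers played, unless a carried set excludes that sum, in which case it is the first element of that set.

The table $E$ of this game is admissible and has at most $r$ roles. It has three further properties.

- **(a)** If $|C|=T$, $A\subseteq C$, and $|A\cap N_i|=t$ for all $i$, then $\mathcal S\subseteq E_A(C)$. Indeed, $C$ can carry any member of $\mathcal S$.
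- **(b)** If $|C|=T$, $A\subseteq C$, and $|A\cap N_j|>t$ for some $j$, then $E_A(C)=\{W\}$. Indeed, $C$ cannot carry a set on its own, so its opponents obtain any outcome by playing numbers.
- **(c)** If $|C|=n-1$, then every set in $E_\emptyset(C)$ has at least $\lfloor m/2\rfloor$ elements. Indeed, by playing numbers the remaining agent obtains any element of the set carried by $C$, or of $W$ if there is none.

Suppose that an anonymous normative game $G$ with $k<t$ actions has table $E$. The norm of $G$ need not respect our blocks. However, it uses fewer than $2^t$ different legal sets, so each $N_i$ contains $t+1$ agents with the same legal set in $G$. Let $C_i$ consist of $t$ of them, and call the last one $z_i$. Since $n\ge T+r$, we can choose a set $C_0$ of $u$ further agents, containing no $z_i$. Put $A=C_1\cup\dots\cup C_r$ and $C=A\cup C_0$.

By (a), for each $X\in\mathcal S$ there is a move $\sigma^X$ in $G$ by which $C$ forces $X$ under $A$. Let $F_X$ be its multiset of actions. All opponents are rebels and $G$ is anonymous, so

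$$\text{every multiset of }n\text{ actions containing }F_X\text{ has its outcome in }X.\tag{2}$$

Each $C_c$ has more than $k$ members. Hence some action $\alpha(c,X)$ is played in $\sigma^X$ by at least two members of $C_c$. We claim that these $t$ actions are distinct, contradicting $k<t$.

Suppose that $\alpha(c,X)=\alpha(c',Y)$ with $X\ne Y$. Then $F_X$ and $F_Y$ share at least two elements, counted with multiplicity. Both are therefore contained in a multiset of size $2T-2=n-1$. By (2), $n-1$ agents can force $X\cap Y$ under $\emptyset$. This contradicts (c).

Suppose that $\alpha(c,X)=\alpha(j,X)$ with $c\ne j$, where we may assume $j\ge1$. This action is legal for the members of $C_j$, and hence for $z_j$. Take an agent $a\in C_c$ who plays it in $\sigma^X$, and let $z_j$ play it in her place. Put $C'=(C\setminus\{a\})\cup\{z_j\}$ and $A'=(A\setminus\{a\})\cup\{z_j\}$. We obtain an $A'$-compliant move of $C'$ with multiset $F_X$, so $X\in E_{A'}(C')$ by (2). But $|A'\cap N_j|=t+1$ and $X\ne W$, contradicting (b). ∎

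Theorem 1 and Lemmas 3 and 4 now give the following.

**Theorem 2.** *For all $r\ge1$ and $m\ge7$,*

$$K(r,m)=(r+1)\binom m{\lfloor m/2\rfloor}.$$

*For $2\le m\le6$, we have $(r+1)M\le K(r,m)\le(r+1)(M+m)$.*

**Corollary 1.** *Consider a class of structures, with any numbers of agents, in which the number of successors of a state is bounded. Its members are equivalent to anonymous structures with a uniformly bounded number of actions iff all their tables satisfy (R) and have a uniformly bounded number of roles.*

*Proof.* For sufficiency, apply Theorem 1 at each state. For necessity, use Proposition 1, and note that an anonymous game with $k$ actions has at most $2^k-1$ different legal sets. ∎

By Lemma 4, the assumption on successors cannot be dropped, even for one role.

### 3.4 A complete axiomatization

Fix $N$, and write $\langle\!\langle C\rangle\!\rangle_A$ for $\langle A\rangle\langle\!\langle C\rangle\!\rangle$. A *sentence* is a formula in which strategic and compliance operators occur only in this combination. Its truth does not depend on the current compliance set.

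Given a formula $\varphi$ and a set $A$, subscript each strategic operator with the set in the nearest enclosing compliance operator, or with $A$ if there is none. Then delete the original compliance operators. The result is a sentence $\varphi^A$ such that $S,A,q\models\varphi$ iff $S,q\models\varphi^A$. It therefore suffices to axiomatize sentences.

An *eventuality* is a sentence $\chi$ of one of the following two forms. With it we associate sentences $\beta,\gamma$ and an operator $\heartsuit$.

| $\chi$ | $\beta$ | $\gamma$ | $\heartsuit\theta$ |
|---|---|---|---|
| $\langle\!\langle C\rangle\!\rangle_A\varphi\,\mathcal U\psi$ | $\psi$ | $\varphi$ | $\langle\!\langle C\rangle\!\rangle_A\bigcirc\theta$ |
| $\neg\langle\!\langle C\rangle\!\rangle_A\Box\varphi$ | $\neg\varphi$ | $\top$ | $\neg\langle\!\langle C\rangle\!\rangle_A\bigcirc\neg\theta$ |

In both cases, $\chi$ denotes the least fixed point of $F_\chi(\theta)=\beta\vee(\gamma\wedge\heartsuit\theta)$. Our system extends propositional logic with the following axioms and rules.

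1. $\langle\!\langle C\rangle\!\rangle_A\bigcirc\top\wedge\neg\langle\!\langle C\rangle\!\rangle_A\bigcirc\neg\top$.
2. From $\varphi\to\psi$ infer $\langle\!\langle C\rangle\!\rangle_A\bigcirc\varphi\to\langle\!\langle C\rangle\!\rangle_A\bigcirc\psi$.
3. $\langle\!\langle C\rangle\!\rangle_A\bigcirc\varphi\wedge\langle\!\langle D\rangle\!\rangle_A\bigcirc\psi\to\langle\!\langle C\cup D\rangle\!\rangle_A\bigcirc(\varphi\wedge\psi)$, if $C\cap D=\emptyset$.
4. $\neg\langle\!\langle\emptyset\rangle\!\rangle_A\bigcirc\neg\varphi\to\langle\!\langle N\rangle\!\rangle_A\bigcirc\varphi$.
5. $\chi\leftrightarrow F_\chi(\chi)$, for each eventuality $\chi$.
6. From $F_\chi(\theta)\to\theta$ infer $\chi\to\theta$.
7. $\langle\!\langle C\rangle\!\rangle_A\bigcirc\varphi\to\langle\!\langle C\rangle\!\rangle_B\bigcirc\varphi$, if $B\cap C\subseteq A$ and $A\setminus C\subseteq B$.
8. $\langle\!\langle C\rangle\!\rangle_A\bigcirc\varphi\to\langle\!\langle D\rangle\!\rangle_A\bigcirc\varphi$, if $C\cap A=D\cap A$ and $|C|=|D|$.

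Items 1–6 are a variant of the ATL system of Goranko and van Drimmelen [5], with one copy for each $A$. The treatment of fixed points below uses standard ideas, namely atoms as in [7] and a cyclic schedule of eventualities. The new ingredient is Theorem 1.

**Theorem 3.** *A sentence is derivable iff it is valid on anonymous structures with agent set $N$. A consistent sentence of length $\ell$ holds in an anonymous structure with at most $\ell2^\ell$ states.*

*Proof.* Soundness follows from Proposition 1 and the fixed-point semantics. For completeness, let $\varphi_0$ be consistent.

*Atoms.* An *atom* is a consistent conjunction that contains, for each subsentence of $\varphi_0$, either it or its negation. Let $W$ be the set of atoms. For $X\subseteq W$, let $\widehat X$ be the disjunction of $X$. For a Boolean combination $\theta$ of subsentences, let $\|\theta\|$ be the set of atoms that provably imply $\theta$. The atoms are provably exclusive and exhaustive, so $\vdash\theta\leftrightarrow\widehat{\|\theta\|}$.

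For each maximal consistent set $\Delta$, put

$$E^\Delta_A(C)=\{X\subseteq W:\langle\!\langle C\rangle\!\rangle_A\bigcirc\widehat X\in\Delta\}.$$

This table is admissible by items 1–4, 7 and 8. By Theorem 1, it is the table of an anonymous normative game $G_\Delta$.

*Ranks.* Each $\mathcal U$-subsentence, and the negation of each $\Box$-subsentence, is an eventuality. List these as $\chi_j$ for $j\in\mathbb Z_e$, with associated $\beta_j,\gamma_j,\heartsuit_j,F_j$. If there are none, take $e=1$ and regard nothing as pending below.

Let $R^j_0=\emptyset$, and let $R^j_{l+1}$ be the set of atoms consistent with $F_j(\widehat{R^j_l})$. By items 2 and 5, these sets increase and are contained in $\|\chi_j\|$. Their limit $R$ satisfies $\vdash F_j(\widehat R)\to\widehat R$, so item 6 gives $R=\|\chi_j\|$. Let $\rho_j(s)$ be the least $l$ with $s\in R^j_l$, or 0 if there is none.

Say that $j$ is *pending* at an atom $s$ if $s\in\|\chi_j\wedge\neg\beta_j\|$. In that case put $P_j(s)=R^j_{\rho_j(s)-1}$. By the definition of rank, we can choose a maximal consistent set $\Delta(s,j)$ containing both $s$ and $\heartsuit_j\widehat{P_j(s)}$. If $j$ is not pending at $s$, let $\Delta(s,j)$ be any maximal consistent set containing $s$.

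*The structure.* The states are the pairs $(s,j)\in W\times\mathbb Z_e$, with the valuation given by $s$. At $(s,j)$ the agents play $G_{\Delta(s,j)}$. An outcome $s'$ leads to $(s',j)$ if $j$ is pending at $s$ and $s'\in P_j(s)$, and to $(s',j+1)$ otherwise. This structure is anonymous and has at most $\ell2^\ell$ states. By construction,

$$C\text{ forces, under }A,\text{ the atom after }(s,j)\text{ into }X\iff\langle\!\langle C\rangle\!\rangle_A\bigcirc\widehat X\in\Delta(s,j).\tag{3}$$

*Truth.* We show by induction that each subsentence $\theta$ has truth set $\|\theta\|\times\mathbb Z_e$. The Boolean cases are clear, and the case of $\bigcirc$ follows from (3). It remains to treat an eventuality $\chi_i$. Let $Y$ be its truth set. By item 5, (3) and the induction hypothesis, $\|\chi_i\|\times\mathbb Z_e$ is a fixed point of the operator defined by $F_i$. Hence it contains $Y$.

Conversely, let $s\in\|\chi_i\|$. We prove $(s,j)\in Y$ by lexicographic induction on the pair

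$$\big((i-j)\bmod e,\ \rho_j(s)\big).$$

If $s\in\|\beta_i\|$, we are done. Otherwise $i$ is pending at $s$, and $s\in\|\gamma_i\|$. Let $X=P_i(s)$ if $j=i$, and $X=\|\chi_i\|$ if $j\ne i$. In both cases $\heartsuit_i\widehat X\in\Delta(s,j)$.

Consider a successor of $(s,j)$ whose atom lies in $X\subseteq\|\chi_i\|$. If it keeps the index $j$, its rank $\rho_j$ is smaller. If it does not, then $j\ne i$, and the first component of the pair is smaller. So every such successor lies in $Y$. By (3) and monotonicity, $\heartsuit_i$ holds of $Y$ at $(s,j)$, and therefore $(s,j)\in Y$.

Since $\varphi_0$ is consistent, $\|\varphi_0\|$ is non-empty, so $\varphi_0$ holds at some state. ∎

Theorems 2 and 3 bound both the states and the actions of a model, so satisfiability is decidable. Axiom 8 also recognizes the individual structures that the logic cannot distinguish from anonymous ones.

**Corollary 2.** *A structure $S$ satisfies all instances of axiom 8 at all states iff some anonymous structure on the same states gives every sentence the same truth set as $S$.*

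*Proof.* The direction from right to left is soundness. For the converse, let $f$ send each state to a fixed representative of the class of states satisfying the same sentences. Obtain $S'$ by composing all transition functions with $f$.

If $X$ is the truth set of a sentence in $S$, then $f^{-1}(X)=X$, so the same coalitions force $X$ in $S$ and in $S'$. The finite iterates of the fixed points are such truth sets. By induction, $S$ and $S'$ therefore agree on all sentences.

For an arbitrary set $X$ of states, forcing $X$ in $S'$ is the same as forcing $f^{-1}(X)$ in $S$. As $S$ is finite, $f^{-1}(X)$ is the truth set of a sentence. Axiom 8 thus gives (R) for every table of $S'$, and Theorem 1 applies. ∎

## 4 Conclusion

We have shown that, as far as coalitional power in finite games is concerned, norms recover everything that anonymity takes away except the identity of the rebels. The worst-case cost does not grow with the population. For at least seven outcomes it is $\binom m{\lfloor m/2\rfloor}$ actions for each role, and as many again for the rebels. The same condition on rebels is the only axiom of our system for NCHATL that depends on anonymity.

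We have not determined $K(r,m)$ exactly for $2\le m\le6$. It also remains open which classes of structures with unbounded branching have anonymous equivalents with a bounded number of actions.
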